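# Agnostic Learning of Probabilistic Deterministic Finite Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC guarantees for learning Probabilistic Deterministic Finite Automata (PDFA) assume that the data come from a PDFA whose states are $\mu$-distinguishable. We study sources that are only within variation distance $\eta$ of such a machine. We give a state-merging algorithm that finds a PDFA with error $\tilde O(\eta/\mu)+\epsilon$, where the hidden factor depends on neither the number of states nor the alphabet size. The structure of the machine is unknown, and its rarely visited states need not be distinguishable. The algorithm takes quasi-polynomial time. Assuming that learning parities with noise takes nearly exponential time, we prove two matching lower bounds: the factor $1/\mu$ is optimal up to logarithms, and no polynomial-time algorithm attains it.

## 1 Introduction

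### 1.1 Context

Learning general PDFA is at least as hard as learning parities with noise [20]. Ron, Singer and Tishby [24] and Clark and Thollard [11] showed that the problem becomes polynomial when any two states differ by some $\mu$ in the probability of a suffix. Palmer and Goldberg [22] treated variation distance. Castro and Gavaldà [8] weakened the condition to a difference in the probability of a prefix, and removed the need to know $\mu$. Later developments include [1, 3].

All these results assume that the source is a PDFA. Castro and Gavaldà also ran their algorithm on the web log of a travel agency, noting that no PDFA describes such data exactly. The number of states kept growing with the sample, and their theorem does not apply to the result. Henter and Kleijn [18] showed that noise can make a related reconstruction method diverge. One would like to know that, if some distinguishable PDFA describes the source well, then a learner can find a comparably good description.

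The known algorithms can be written with statistical queries [1], so they survive a perturbation smaller than their query tolerance. That tolerance is inversely polynomial in the number of transitions. For large machines it gives no guarantee against any fixed fraction of foreign sessions.

Robust statistics has removed this kind of dependence on dimension for product distributions [13], and for Bayesian networks of known structure under balance conditions [10]. Rohatgi *et al.* [23] study the cost of misspecification for other autoregressive models. We know of no comparable guarantee when the states of an automaton must be discovered.

### 1.2 Our Results

Let $D$ be any distribution on $\Sigma^\star$. Let $A$ be a PDFA at variation distance $\eta$ from $D$, with expected length at most $L$ from every state. Suppose that $n$ of its states are pairwise $\mu$-distinguishable, and that a run of $A$ visits some other state with probability $\nu$. Put

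$$S=\frac{n|\Sigma|L}{\epsilon\mu},\qquad \Lambda=\log\frac{2L}{\epsilon\mu}.$$

From samples of $D$, our algorithm finds a PDFA $H$ of size polynomial in $S$ with

$$\mathrm{TV}(H,D)\le O(\Lambda^3)\,(\eta/\mu+\nu)+\epsilon .$$

Its time and sample size are $S^{O(\Lambda\log(L\Lambda))}$ (Theorem 9). Thus it tolerates a perturbation of size nearly $\mu$, however large the machine is. It does not need to know $\eta$ or $\nu$, and a variant needs only a time budget and a confidence parameter (Corollary 10).

Under the noisy parity assumption, both the error and the time are close to optimal (Theorem 12). No quasi-polynomial algorithm improves the factor $1/\mu$ by more than a polylogarithmic amount. Any algorithm with factor $\mathrm{polylog}(S)/\mu$ needs time $S^{(\log S)^{1-o(1)}}$, on instances where ours takes $S^{O(\log S\log\log S)}$.

The main obstacle is that merging errors feed on themselves. A perturbation of weight $\eta$ can mislead the tests on transitions of weight $\eta/\mu$. The strings that use those transitions then sit at wrong nodes. They can mislead further tests of weight $\eta/\mu^2$, and so on.

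To stop this growth, we use the fact that the correctly tracked strings are those that avoid an unknown set of edges. Under any Markov chain, such an event is close to a polynomial of low degree (Lemma 2). We can therefore make each test reliable on the correctly tracked strings without knowing which they are. Every new error is then paid for by the original perturbation, and never by earlier errors (Lemma 4).

The algorithm uses several known tools: filtering [13] with polynomials [16], $L_1$ regression [19], multicalibration [17], and the cancellation of opposing votes [6]. The lower bounds build on the parity automaton of [20] and the block encoding of parity examples described in [2].

## 2 Preliminaries

We use the notation of [8]. A PDFA is a tuple $A=\langle Q,\Sigma,\tau,\gamma,\xi,q_0\rangle$ with transition function $\tau$, emission probabilities $\gamma$ and end marker $\xi$. We take $\tau$ to be total. The number $\gamma(q,y)$ is the probability that the output from $q$ begins with $y$, where $y$ may end in $\xi$. We also write $A$ for the distribution generated.

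**Definition 1.** A set $Q_0$ of states is *$\mu$-distinguishable* if for all distinct $q,q'\in Q_0$ there is a word $y$ with $|\gamma(q,y)-\gamma(q',y)|\ge\mu$.

For $Q_0=Q$ this is the notion of [8], which is implied by that of [11].

For a distribution $P$, we write $P[f]$ for an expectation, $P[E]$ for the probability of an event, and $P(x_{\le t})$ for the probability of a prefix. We put $|D-A|[f]=\sum_x|D(x)-A(x)|f(x)$, so that $\mathrm{TV}(D,A)=|D-A|[1]/2$. Logarithms are binary.

Until Section 5 we fix a source $D$ and a PDFA $A$ with $\mathrm{TV}(D,A)=\eta$. The expected length from every state of $A$ is at most an integer $L\geq1$. We fix a $\mu$-distinguishable set $Q_0$ of at most $n$ states, and let $\nu$ be the probability that a run of $A$ visits a state outside it. We may assume that $q_0\in Q_0$ and $\epsilon\le1/2$.

We pad every string, after $\xi$, with infinitely many copies of a new symbol $\#$, and put $\Gamma=\Sigma\cup\{\xi,\#\}$. The padding is emitted by one extra absorbing state, which we add to $Q_0$. This preserves distinguishability.

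Let $T$ be the least power of two with $T\ge2L(\lceil\log(1/(\epsilon\mu))\rceil+1)$. By Markov's inequality, applied every $2L$ letters, any state emits $T$ or more letters with probability at most $\epsilon\mu/2$. Hence the words in Definition 1 have length at most $T$.

We use two martingale inequalities. If the $\varphi_t$ are martingale differences and $p\ge2$, Burkholder's inequality [7] gives

$$p^{-1}\Big\|\big(\textstyle\sum_t\varphi_t^2\big)^{1/2}\Big\|_p\le\Big\|\sum_t\varphi_t\Big\|_p\le p\,\Big\|\big(\sum_t\varphi_t^2\big)^{1/2}\Big\|_p. \tag{1}$$

If $f_t\ge0$, the $\sigma$-fields $\mathcal G_t$ are increasing or decreasing, and $r\ge1$, the dual form of Doob's inequality [15] gives

$$\Big\|\sum_t E[f_t\mid\mathcal G_t]\Big\|_r\le r\,\Big\|\sum_t f_t\Big\|_r. \tag{2}$$

We also use the orthogonal decomposition $f=\sum_I f_I$ of a function of independent variables [21, Chapter 8]. The term $f_I$ depends only on the variables in $I$, has mean zero in each of them, and satisfies $\|f_I\|_\infty\le2^{|I|}\|f\|_\infty$.

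## 3 Description of the Algorithm

The algorithm, called `Learner`, receives $n,L,\mu,\epsilon$ and a confidence parameter $\delta$. It builds a graph with layers $0,\dots,T$. Layer $0$ is a single node, and every later layer contains a special *ground node*. An edge is a pair $(v,\sigma)$ with $\sigma\in\Gamma$, and leads to the next layer.

A string $x$ follows a path with nodes $v_t$ and edges $e_t=(v_{t-1},x_t)$. We write $1_v$ and $1_e$ for the indicators of using $v$ and $e$. Positive emission probabilities $M(\sigma\mid v)$ make the path a Markov chain $M$. We abbreviate $M[1_v]$ to $M[v]$.

`Learner` also keeps a weight function $w(x)\in[0,1]$, initially $1$, which only decreases. The amount of weight *deleted* by an operation is the decrease in $D[w]$. The function is stored as a program, so it can be evaluated on fresh examples. When the suffixes following an edge are tested, $w$ depends only on the symbols up to that edge.

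A *monomial* is a product of indicators of edges, and a *polynomial* is a linear combination of monomials. The parameters are

$$\kappa=\frac1{\lceil12/\mu\rceil},\quad R=24p^3,\quad \epsilon_0=\frac\epsilon R,\quad \rho=\frac{\kappa\epsilon_0}T,\quad \beta=\frac{\epsilon_0}{(n+1)T},\quad \zeta=\frac{\kappa^4\epsilon_0^2}{T^3},$$

where $p=O(\Lambda)$ is the least even integer with $2^p\ge T^2/\epsilon$. Put $z=1+1/(2\log T)$. Let $k$ be the least integer with $T^2z^{-k}\le\zeta^2/(20T)$, and let $d=3k+2$. Then $p\le d=O(\Lambda\log(L\Lambda))$.

The graph will have $S^{O(1)}$ edges. Let $N=S^{O(d)}$ bound the number of monomials of degree at most $d$. A polynomial is *tame* if it has degree at most $d$ and coefficients in $[-K,K]$, where $K=T^{C_1d}$ for a large constant $C_1$. Put $\varrho=\zeta^2/(20TNK^2)$.

Expectations under $D$ are estimated from fresh examples to within $\alpha=S^{-C_2d}$. We call a quantity *negligible* if it is at most $\alpha S^{O(d)}$, with an implied constant independent of $C_2$. We take $C_2$ so large that all negligible quantities below are at most $\epsilon_0$.

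Stage $t=0,\dots,T-1$ has five steps.

1. **Filter.** Look for a polynomial $P$ of degree at most $d$ in $e_1,\dots,e_t$, with coefficient vector $c$, such that $M[P^2]+\varrho\|c\|_2^2=1$ and the estimate of $D[wP^2]$ exceeds $9$. While there is one, multiply $w$ by $1-\varrho P^2/N$.

2. **Retire.** A non-ground node $v$ of layer $t$ is *retired* if the estimate of $D[w1_v]$ is below $M[v]/2$, and is *live* otherwise. Set $w=0$ on strings through retired nodes. Nodes that are not live emit uniformly, and all their edges lead to the next ground node.

3. **Estimate.** At each live node $v$, make $M(\sigma\mid v)$ proportional to $2\alpha$ plus the estimate of $D[w1_{(v,\sigma)}]$. Denote the current weight function by $w_t$.

4. **Test.** For $1\le|y|\le T$, let $f_y$ indicate that $x_{t+2}x_{t+3}\cdots$ begins with $y$. For each edge $e$ leaving a live node, let $W_e$ be the set of $y$ whose estimates satisfy $D[w_t1_ef_y]\ge\rho D[w_t1_e]+3\alpha$. For each $y\in W_e$ in turn, set $c_e(y)=$ `Cancel`$(e,y)$, as in Figure 1. For the other $y$, set $c_e(y)=0$.

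5. **Merge.** The *ball* of an unassigned edge $e$ consists of the unassigned edges $e'$ with $\|c_e-c_{e'}\|_\infty\le4\kappa$. While the estimates of $D[w1_{e'}]$ over some ball sum to at least $\beta$, direct that ball to a new node. Direct the remaining edges to the ground node, and set $w=0$ on them.

We call the final weight function $w_T$. The hypothesis $H$ runs $M$, and stops at the first symbol outside $\Sigma$ or after $T$ letters. It is an acyclic PDFA.

> **function** `Cancel`$(e,y)$
>
> 1. The *levels* are $0,\kappa,2\kappa,\dots,1$. Set $u_0=w1_e$, and $u_i=0$ for the other levels.
> 2. For each ordered pair $(i,j)$ of adjacent levels, let $g=(f_y-i)^2-(f_y-j)^2$ and $s=$ `Select`$(u_i,g)$. If the estimate of $D[u_isg]$ exceeds $2\alpha$, move $u_is$ from $u_i$ to $u_j$. Repeat until a whole pass makes no move.
> 3. Set both $m_i$ and $r_i$ to $2\alpha$ plus the estimate of $D[u_i]$.
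> 4. While some levels with $|i-j|\ge2\kappa$ have $r_i,r_j>0$, subtract $\min(r_i,r_j)$ from both.
> 5. On strings through $e$, set $w=\sum_i(r_i/m_i)u_i$. Return a level with $r_i>0$, or $0$ if there is none.

**Fig. 1.** Estimating the probability of a prefix after an edge

The function `Select`$(u,g)$ finds a tame polynomial $P$ in $e_1,\dots,e_t$ that minimizes the empirical version of

$$\Psi(P)=D\big[u\,(g_+|1-P|+g_-|P|)\big],$$

where $g_+$ and $g_-$ are the positive and negative parts of $g$. It returns $P$ clipped to $[0,1]$. The minimization is a linear program. By Hoeffding's inequality on a grid of coefficient vectors, $S^{O(d)}\log(2/\delta)$ examples estimate $\Psi$ within $\alpha$ for all tame $P$ at once.

We now bound the number of arithmetic operations.

* The search in Step 1 is a generalized eigenvalue problem, whose moments under $M$ are computed by dynamic programming. Its estimate has error at most $\alpha N/\varrho\le1$, and $P^2\le N/\varrho$. Each iteration therefore keeps $w$ nonnegative and deletes weight at least $8\varrho/N$.
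* Each move in `Cancel` lowers $\sum_iD[u_i(f_y-i)^2]\in[0,1]$ by at least $\alpha$.
* The estimates defining $W_e$ hold for all $y$ at the cost of a factor $O(T\log|\Gamma|)$ in sample size. Only words seen in the sample can qualify.
* Step 5 creates at most $2/\beta$ nodes.

Hence `Learner` takes time $S^{O(d)}\,\mathrm{polylog}(1/\delta)$, and with probability $1-\delta$ all its estimates are accurate. It is stopped if it exceeds this time.

## 4 Analysis

Fix a run in which all estimates are accurate. The rest of the argument is deterministic. Put

$$\Delta=\eta/\mu+\nu+\epsilon_0 .$$

The stopping condition of Step 1 implies that every tame polynomial $P$ in $e_1,\dots,e_t$ satisfies

$$D[w_tP^2]\le10\,M[P^2]+\zeta^2/(2T). \tag{3}$$

We label some nodes $v$ with states $q(v)\in Q_0$, starting with $q(v_0)=q_0$. At the beginning of Step 4, an edge $e=(v,\sigma)$ is *sound* if $v$ is live and labelled and $q_e:=\tau(q(v),\sigma)$ belongs to $Q_0$. It stops being sound as soon as some $c_e(y)$ is assigned with

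$$|c_e(y)-\gamma(q_e,y)|\ge2\kappa,$$

or once Step 5 has grounded it and deleted its weight.

Suppose two sound edges enter the same node. Their vectors are within $8\kappa$ of each other, so their states differ by less than $12\kappa\le\mu$ on every $y$. The states are therefore equal, and we label the node with this state.

Let $X_t$ indicate that $e_1,\dots,e_t$ all remain sound. If $X_t=1$, then $\tau(q_0,x_{\le t})=q(v_t)$. A string becomes *lost* at the first moment that an edge on its path fails to be sound. Let $\lambda$ be the expectation under $D$ of its weight at that moment, counting zero for strings that are never lost. Lost strings never carry weight more than $\lambda$, and at most $\lambda$ is ever deleted from them.

Our first lemma approximates $X_t$ by a polynomial. Such approximations are known for product distributions [4]. The idea of transferring them through a sampler appears in [9, 14]. The lemma needs no mixing assumption.

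**Lemma 2.** *Let $t<T$, let $B$ be any set of edges, and let $X$ indicate that $e_1,\dots,e_t\notin B$. There is a polynomial $P$ in $e_1,\dots,e_t$, of degree at most $3k+1$ and with coefficients bounded by $T^{O(k)}$, such that $P=1$ whenever $X=1$ and $M[(P-X)^2]\le T^2z^{-k}$.*

*Proof.* For this proof, treat $e_0$ and $e_{t+1},\dots,e_T$ as constants outside $B$. Generate the chain by bisection. For a dyadic interval with ends $a,b$ and midpoint $c$, draw $e_c$ from its law given $e_a,e_b$, using an independent uniform seed $U_c$.

For a function $f$ of the seeds put $\mathcal N(f)=\sum_Iz^{|I|}\|f_I\|_2^2$. This quantity is multiplicative on functions of disjoint sets of seeds. If $f^u$ is $f$ with one seed fixed to $u$, then splitting the sum according to whether $I$ contains that seed gives

$$\mathcal N(f)=z\,E_u\mathcal N(f^u)-(z-1)\,\mathcal N(E_uf^u). \tag{4}$$

Fix a dyadic interval of length $2^j$ and the edges at its ends. Let $f$ indicate that its interior avoids $B$, and put $h=1-Ef$. We claim that

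$$\mathcal N(f)\le1-c_jh,\qquad c_j=1-j/\log T .$$

For $j=0$ we have $f=1$. For $j>0$, fix the seed of the midpoint to $u$, and write $\theta=c_{j-1}\in[0,1]$. Either $f^u=0$, or $f^u$ is the product of the indicators for the two halves. In the second case, induction gives

$$\mathcal N(f^u)\le(1-\theta h_1)(1-\theta h_2)\le1-\theta(h_1+h_2-h_1h_2),$$

where $h_1,h_2$ are the values of $h$ for the halves. So in both cases $\mathcal N(f^u)\le1-\theta(1-Ef^u)$. Also $\mathcal N(E_uf^u)\ge(Ef)^2\ge1-2h$. By (4),

$$\mathcal N(f)\le z(1-\theta h)-(z-1)(1-2h)\le1-\big(\theta-2(z-1)\big)h=1-c_jh .$$

This proves the claim. In particular $\mathcal N(X)\le1$, so $\sum_{|I|\le k}X_I$ approximates $X$ with squared error at most $z^{-k}$.

Take the conditional expectation of this sum given the path. The error does not increase, since $X$ is a function of the path. Given the path, the seeds remain independent, and the law of each depends on three edges. The result is thus a polynomial $P_t$ of degree at most $3k$, with coefficients bounded by $(2T)^k$.

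Construct $P_s$ in the same way for each $s<t$, and put

$$P=1-\sum_{s=1}^t\mathbf 1[e_s\in B]\,P_{s-1}.$$

Then $P=1$ on paths that avoid $B$. Replacing each $P_{s-1}$ by the indicator it approximates turns the right side into $X$. Hence $\|P-X\|_2\le Tz^{-k/2}$. ∎

The next lemma says that, on the correctly tracked strings, each level of `Cancel` predicts $f_y$ accurately.

**Lemma 3.** *In each stage $t$ there are numbers $\zeta_e\ge0$ with $\sum_e\zeta_e\le\zeta$ such that, after line 2 of any call* `Cancel`$(e,y)$, *every level satisfies*

$$\big|D[u_iX_t(f_y-i)]\big|\le\frac\kappa2D[u_iX_t]+\frac{\zeta_e+5\alpha}{2\kappa}.$$

*Proof.* Let $B$ be the set of unsound edges of earlier stages, and take $P$ from Lemma 2. The polynomials $\mathbf 1[e_s\in B]P$ are tame. Each of their squares is at most $(P-X_t)^2$, and the sum of their squares is at least $(P-X_t)^2$. By (3),

$$D[w_t(P-X_t)^2]\le10T\,M[(P-X_t)^2]+\zeta^2/2\le\zeta^2 .$$

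So the numbers $\zeta_e=D[w_t1_e|P-X_t|]$ sum to at most $\zeta$.

Let $s=$ `Select`$(u_i,g)$. Clipping does not increase $\Psi$, and $|g|\le1$. Hence

$$\Psi(s)\le\Psi(P)+2\alpha\le\Psi(X_t)+\zeta_e+2\alpha .$$

For any function $s'$ with values in $[0,1]$ we have $\Psi(s')=D[u_ig_+]-D[u_is'g]$. In the last pass $D[u_isg]\le3\alpha$, so $D[u_iX_tg]\le\zeta_e+5\alpha$.

For $j=i\pm\kappa$ we have $g=\pm2\kappa(f_y-i)-\kappa^2$. These two cases give the two sides of the assertion. At levels $0$ and $1$, the missing side follows from $0\le f_y\le1$. ∎

**Lemma 4.** *Both $\lambda$ and the total weight deleted in Steps 4 and 5 are $O(\Delta)$.*

*Proof.* Consider a sound edge $e$ in stage $t$ and a word $y$. Write $\phi=\gamma(q_e,y)$. Let $\omega\ge0$ be a function of $x_{\le t+1}$ supported where $X_t1_e=1$. All these prefixes lead $A$ to $q_e$, so $A[\omega(f_y-\phi)]=0$. Therefore

$$|D[\omega(f_y-\phi)]|\le|D-A|[\omega]. \tag{5}$$

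We define two kinds of such functions, called *charges*.

The first kind arises in a call of `Cancel` on a sound edge. Call a level $i$ *wrong* if $|i-\phi|\ge\kappa$. For each wrong level we charge its deleted part $(1-r_i/m_i)u_iX_t$. If the call makes $e$ unsound, we charge all of $u_iX_t$ instead. In that case every surviving level is wrong, since it is within $\kappa$ of the value returned, so all the newly lost weight is charged. By Lemma 3 and (5), each of these charges satisfies

$$\frac\kappa2D[\omega]\le|D-A|[\omega]+\frac{\zeta_e+5\alpha}{2\kappa}. \tag{6}$$

The second kind arises when $e$ becomes unsound through a word $y\notin W_e$, so that $\phi\ge2\kappa$. We charge $\omega=w1_eX_t$. By (5) and the definition of $W_e$,

$$2\kappa D[\omega]\le|D-A|[\omega]+\rho D[w_t1_e]+5\alpha. \tag{7}$$

This happens at most once for each edge.

A string is charged only for weight deleted before it is lost, and for its weight at the moment it is lost. Hence *the charges of all stages sum to at most $1$ at every string*. The terms $|D-A|[\omega]$ thus sum to at most $2\eta$.

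The set $W_e$ contains at most $1/\rho$ words of each length, and there are at most $2/\kappa$ levels. So the other terms in (6) and (7) sum to at most

$$\frac{T^2\zeta}{\rho\kappa^2}+T\rho=2\kappa\epsilon_0$$

plus a negligible amount. It follows that the charges have total weight $O(\eta/\mu+\epsilon_0)$.

The only other way for a string of positive weight to become lost is to reach a state outside $Q_0$. This has $D$-probability at most $\nu+\eta$. Hence $\lambda=O(\Delta)$.

For a sound edge, at least one of the two levels in each subtraction of line 4 is wrong. So the call deletes at most twice the weight that it deletes from wrong levels, up to a negligible amount. That weight is either charged or carried by lost strings. For an unsound edge, all deleted weight is carried by lost strings. Thus Step 4 deletes $O(\Delta)$ in total.

In Step 5, the vectors of sound edges with the same state $q_e$ are within $4\kappa$ of one another. Those left unassigned therefore have estimated weight below $\beta$ for each state. Over all stages this amounts to $T(n+1)\beta=\epsilon_0$ plus a negligible amount. The other unassigned edges carry only lost strings. ∎

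We now turn to the emission probabilities, where we must also prevent errors from adding up over the $T$ layers. Let $X'_t$ indicate that $X_t=1$ and that $A(x_{\le s})\le2D(x_{\le s})$ for all $s\le t$. For a node $v$ in layer $t<T$, put

$$G(v)=A[w_tX'_t1_v].$$

All norms below are taken under $M$.

**Lemma 5.** *Let $a$ be a function on edges with $|a|\le16$, and put $\ell_t=\sum_{s\le t}a(e_s)$. If $\|\ell_t\|_p\le R/2$ for all $t$, then*

$$\Big|D\Big[\sum_{t<T}w_t\,a(e_{t+1})\Big]-A\Big[\sum_{t<T}w_tX'_t\,a(e_{t+1})\Big]\Big|=O(R\Delta).$$

*Proof.* The polynomial $\ell_s^{p/2}$ is tame. So (3) and Markov's inequality give $D[w_s\mathbf 1[|\ell_s|>R]]\le11\cdot2^{-p}$.

Let $I_t$ indicate that $|\ell_s|\le R$ for all $s\le t$. Since weights decrease, $D[w_t(1-I_t)]\le11T2^{-p}$. By the definition of $X'_t$, the quantity $A[w_tX'_t(1-I_t)]$ is at most twice this. Inserting $I_t$ in both sums therefore changes their expectations by $O(T^22^{-p})=O(\epsilon)$.

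If $\theta_t\ge0$ is nonincreasing and vanishes when $I_t=0$, summation by parts gives

$$\Big|\sum_{t\ge s}\theta_t\,a(e_{t+1})\Big|\le(2R+16)\theta_s\le3R\theta_s. \tag{8}$$

In particular $\sum_tw_tX'_tI_ta(e_{t+1})$ is bounded by $3R$. Its expectations under $D$ and $A$ differ by at most $6R\eta$.

It remains to bound $D[\sum_tw_t(1-X'_t)I_ta(e_{t+1})]$. Let $s$ be the first time before $T$ with $X'_s=0$, and put $w_s=0$ if there is none. By (8), the expectation is at most $3R\,D[w_s]$ in absolute value.

Strings with $X_s=0$ contribute at most $\lambda$ to $D[w_s]$. The others lie in the event $E$ that some prefix has $A(x_{\le s})>2D(x_{\le s})$. Summing over the minimal such prefixes gives $D[E]\le A[E]-D[E]\le\eta$. So $D[w_s]\le\lambda+\eta$, and Lemma 4 completes the proof. ∎

Call a live node $v$ *strong* if $G(v)\ge M[v]/4$, and *weak* otherwise. Strong nodes have $G(v)>0$, so they are labelled.

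**Lemma 6.** *A path of $M$ visits a weak node with probability $O(R\Delta)$.*

*Proof.* For a weak node $v$, let $a_v$ be the probability that $M$, started at $v$, visits no later weak node. Put $a(e)=a_v$ on edges leaving a weak node $v$, and $a(e)=0$ elsewhere. Decomposing by the last weak node visited, the probability in question is $\sum_va_vM[v]$.

The variable $a(e_{t+1})$ is the conditional probability, given $e_1,\dots,e_t$, that $v_t$ is the last weak node. These events are disjoint, so (2) gives $\|\ell_t\|_p\le p$. Lemma 5 now yields

$$\sum_{v\text{ weak}}a_v\big(D[w_t1_v]-G(v)\big)\le O(R\Delta),$$

where $t$ is the layer of $v$. Weak nodes are live, so each difference is at least $M[v]/4-\alpha$. ∎

Let $\hat A$ be the chain on the same graph that emits according to $\gamma(q(v),\cdot)$ at strong nodes, and agrees with $M$ at all other nodes. The ratio $Z_t=\hat A(x_{\le t})/M(x_{\le t})$ is a martingale under $M$. Let $Z_*$ be its value at the first time it exceeds $2$, or at time $T$ if it never does.

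**Lemma 7.** *Both $\hat A[Z_*>2]$ and $\mathrm{TV}(\hat A,M)$ are $O(R\Delta)$.*

*Proof.* We have

$$\hat A[Z_*>2]=M\big[Z_*\mathbf 1[Z_*>2]\big]\le2\|Z_*-1\|_1,\qquad \mathrm{TV}(\hat A,M)\le\hat A[Z_*>2]+\|Z_*-1\|_1 .$$

It suffices to bound $\|Z_*-1\|_1$.

Let $F$ be the sign of $Z_*-1$, and let $\varphi_t$ be the increments of the martingale $M[F\mid e_1,\dots,e_t]$. The increments of the stopped martingale $Z$ are

$$h_t\Big(\frac{\hat A(x_t\mid v_{t-1})}{M(x_t\mid v_{t-1})}-1\Big),$$

where $h_t\in[0,2]$ equals $Z_{t-1}$ before stopping and $0$ afterwards.

Define $b(e)=M[h_t\varphi_t\mid e_t=e]$, so that $|b|\le4$. Since $h_t\varphi_t$ has mean zero given the past, $\sum_\sigma M(\sigma\mid v)b(v,\sigma)=0$. Orthogonality of martingale increments gives

$$\|Z_*-1\|_1=M[F(Z_*-1)]=\sum_{v\text{ strong}}M[v]\sum_\sigma\gamma(q(v),\sigma)\,b(v,\sigma). \tag{9}$$

Put $a(v,\sigma)=b(v,\sigma)M[v]/G(v)$ at strong nodes, and $a=0$ elsewhere. Then $|a|\le4|b|\le16$, and the right side of (9) is exactly $A[\sum_tw_tX'_ta(e_{t+1})]$.

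On the other hand, Step 3 makes $D[w_t1_{(v,\sigma)}]-D[w_t1_v]M(\sigma\mid v)$ negligible. As $a$ has mean zero under each $M(\cdot\mid v)$, the quantity $D[\sum_tw_ta(e_{t+1})]$ is negligible. The result follows from Lemma 5 once we check its moment condition.

By the Markov property, $b(e_t)=M[h_t\varphi_t\mid e_t,\dots,e_T]$. Hence $b(e_t)^2\le4M[\varphi_t^2\mid e_t,\dots,e_T]$. These $\sigma$-fields decrease with $t$, and $|\sum_t\varphi_t|\le2$. So (2) and (1) give

$$\Big\|\sum_tb(e_t)^2\Big\|_{p/2}\le2p\,\Big\|\sum_t\varphi_t^2\Big\|_{p/2}\le8p^3 .$$

The $a(e_t)$ are martingale differences under $M$. By (1) again, $\|\ell_t\|_p\le4p\sqrt{8p^3}\le R/2$. ∎

Let $J$ be the set of strings for which, at some time $t$ with $X_t=1$, either $v_t$ is weak or $Z_t>2$. Before the first such time all nodes on the path are strong and correctly labelled. So $A$ and $\hat A$ give the same probability to the prefix up to that time. Lemmas 6 and 7 imply

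$$A[J]\le M[\text{a weak node is visited}]+\mathrm{TV}(\hat A,M)+\hat A[Z_*>2]=O(R\Delta). \tag{10}$$

None of the bounds so far depends on how much weight Steps 1 and 2 delete. We can therefore use them to bound that weight.

**Lemma 8.** *The total deleted weight $1-D[w_T]$ is $O(R\Delta)$.*

*Proof.* Consider an iteration of Step 1 in stage $t$. It deletes weight in proportion to $wP^2$, where $D[wP^2]\ge8$ and $M[P^2]\le1$.

A string outside $J$ with $X_t=1$ has $A(x_{\le t})\le2M(x_{\le t})$. Such strings contribute at most $2$ to $A[wP^2]$. Since $D\le A+(D-A)_+$, at least three quarters of the deleted weight comes from $J$, from lost strings, or from the measure $(D-A)_+$. Over the whole run these supply at most $D[J]$, $\lambda$ and $\eta$, respectively. By (10) and Lemma 4, Steps 1, 4 and 5 together delete $O(R\Delta)$.

Retiring a node $v$ deletes at most $M[v]/2+\alpha$. A path meets at most one retired node and no live node after it, so

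$$\sum_{v\text{ retired}}M[v]\le1-M[v_{T-1}\text{ is live}].$$

By Step 3 and induction on $t$, the sum $\sum_v(D[w_t1_v]-M[v])_+$ over layer $t$ is negligible. Since $w_{T-1}$ is supported on live nodes, $M[v_{T-1}\text{ is live}]$ is at least $D[w_{T-1}]\ge D[w_T]$, up to a negligible amount. Step 2 thus accounts for at most half of all deleted weight, up to a negligible amount. ∎

**Theorem 9.** *Let $D$ be any distribution on $\Sigma^\star$. Let $A$ be a PDFA with $\mathrm{TV}(D,A)\le\eta$ and expected length at most $L$ from every state. Suppose that, with probability at least $1-\nu$, a run of $A$ stays within a fixed $\mu$-distinguishable set of at most $n$ states.*

*Given $n,L,\mu,\epsilon,\delta$ and samples of $D$, one can compute in time $S^{O(\Lambda\log(L\Lambda))}\,\mathrm{polylog}(1/\delta)$ a PDFA $H$ with $S^{O(1)}$ states such that, with probability at least $1-\delta$,*

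$$\mathrm{TV}(H,D)\le O(\Lambda^3)\,(\eta/\mu+\nu)+\epsilon .$$

*Proof.* By Lemmas 4 and 8,

$$A[X_T=0]\le\eta+D[1-w_T]+D[w_T(1-X_T)]=O(R\Delta).$$

A word of length $T$ that lies outside $J$ and has $X_T=1$ has the same probability under $A$ and $\hat A$. By (10) and Lemma 7, the law of the first $T$ symbols of $A$ is therefore within $O(R\Delta)$ of $M$.

Cutting words at the first symbol outside $\Sigma$ does not increase this distance. It turns $M$ into $H$, and it recovers the string generated by $A$ except with probability at most $\epsilon$. Hence

$$\mathrm{TV}(H,D)=O(R\Delta)=O(\Lambda^3)(\eta/\mu+\nu)+O(\epsilon).$$

Run `Learner` with $\epsilon$ divided by a suitable constant. ∎

As in [8], the distinguishability can be removed from the input. So can the other parameters of $A$.

**Corollary 10.** *There is an algorithm that receives only $\Sigma$, a budget $S_0$, the confidence $\delta$ and samples of $D$, and runs in time $S_0^{O(\log^2S_0)}\,\mathrm{polylog}(1/\delta)$. With probability $1-\delta$, its output satisfies the error bound of Theorem 9 simultaneously for all $A$, $Q_0$ and $\epsilon$ with $S\le S_0$.*

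*Proof.* Run the algorithm for all powers of two $n,L,1/\mu,1/\epsilon$ with $S\le32S_0$, dividing $\delta$ among the runs and a final selection. The resulting hypotheses can be sampled and evaluated. The Scheffé tournament [12] selects one whose error is at most $9$ times the best error plus $1/(2S_0)$, in time polynomial in $S_0$ and $\log(1/\delta)$. ∎

## 5 Lower Bounds

A learner has *factor* $\Phi$ if it achieves error $\Phi\eta+\epsilon$, with probability $9/10$, on every source within $\eta$ of a $\mu$-distinguishable PDFA with the given parameters. Its hypothesis may be any distribution whose probabilities can be evaluated within its time bound. We fix $\epsilon=1/200$. With unlimited time a constant factor is possible [12], so the obstacles below are computational.

A *noisy parity example* of dimension $\ell$ is a pair $(a,\chi)$. Here $a$ is uniform in $\mathbb F_2^\ell$, and $\chi$ is a sign with conditional mean $\frac12(-1)^{\langle a,s\rangle}$, for a uniform secret $s$ shared by all examples. We assume the following.

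> For every $b<1$, no algorithm running in time $2^{\ell^b}$ distinguishes these examples from examples with independent uniform signs, with constant advantage, for infinitely many $\ell$.

The best known algorithm takes time $2^{O(\ell/\log\ell)}$ [5].

### 5.1 A Family of Hard Sources

The letters in this section are independent of the parameters of `Learner`. Fix integers $r\ge1$ and $h\ge m\ge1$. Put $k=2^m-1$, and let $0<\theta\le k^{-r}$. Identify the field $\mathbb F$ of order $2^h$ with $\mathbb F_2^h$. Let $U\cong\mathbb F_2^m$ be the span of the first $m$ coordinates. Fix secrets $s,s'\in\mathbb F^r$.

A full string consists of $r$ letters $(\sigma_i,t_i)\in\mathbb F\times U$, then $r$ letters $\sigma'_i\in\mathbb F$, and then a sign called the *label*. The letter $(\sigma_i,t_i)$ is a *hit* if

$$\langle u\sigma_i,s_i\rangle=\langle u,t_i\rangle\quad\text{for all }u\in U.$$

For each $\sigma_i$, exactly one $t_i$ gives a hit.

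The automaton $A$ has states $(i,j,\pi)$. Here $i\le2r$ counts the letters emitted, $j$ counts the hits, and $\pi$ is the product of the signs $(-1)^{\langle\sigma'_l,s'_l\rangle}$ so far. In such a state it acts as follows.

* With probability $1/(12r)$ it emits a *count tag* $(\mathsf c,i,\pm)$, whose sign has mean $\theta j/r$.
* With probability $1/(12r)$ it emits a *parity tag* $(\mathsf p,i,\pm)$. The sign has mean $\frac\pi2(-1/k)^{r-j}$ if $i>r$, and mean zero otherwise.
* Otherwise it emits the next letter uniformly or, if $i=2r$, a label with mean $\pi/2$.

After a tag or the label, it enters a final state that emits $\xi$.

Tags separate states with different $i$. Count tags separate different $j$, and parity tags separate different $\pi$. So $A$ is $\mu$-distinguishable, with

$$\mu=\frac\theta{24r^2},\qquad n=O(r^2),\qquad L=2r+1,\qquad|\Sigma|=O(r+4^h).$$

The source $D$ is $A$ with all count tags made unbiased. Only strings containing a hit are affected, so

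$$\eta=\mathrm{TV}(D,A)\le\theta r2^{-m}=24r^32^{-m}\mu. \tag{11}$$

This construction forces the growth of errors described in the introduction. The perturbation hides only the rare strings that contain hits. Those strings then cancel the evidence about $\pi$ carried by all the others.

**Lemma 11.** *Suppose that on every such source a learner reaches error $1/100$, with probability $9/10$, in time $t$. Then noisy parities of dimension $rh$ can be distinguished with constant advantage in time $t\cdot\mathrm{poly}(r,h)$.*

*Proof.* Let $D_1$ be $D$ with unbiased parity tags. Let $D_0$ be $D_1$ with an unbiased label.

Consider the following test of a source. Run the learner for time $t$ to obtain $H$. Draw a fresh string $x$ conditioned on having a label, and let $\bar x$ be $x$ with the opposite label. Accept if $H(x)>H(\bar x)$. On $D_0$ the test accepts with probability at most $1/2$.

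Under $D$, a string has a label with probability $(1-1/(6r))^{2r+1}\ge1/2$. The two strings of a pair $\{x,\bar x\}$ have probabilities in ratio $3:1$. A pair that $H$ fails to order correctly contributes at least half its mass to $\|H-D\|_1\le2/100$. Such pairs therefore have conditional probability at most $8/100$. So on $D$ the test accepts with probability at least $0.9\cdot0.92\cdot0.75>0.62$.

The test thus separates either $D$ from $D_1$, or $D_1$ from $D_0$, with advantage at least $0.06$.

In the second case, use one parity example for the letters $\sigma'_i$ and the label of each full string. Genuine examples produce $D_1$, and examples with uniform signs produce $D_0$.

In the first case, choose $s'$ ourselves. For each string, first draw where and how it ends. Unless it ends in a parity tag with $i>r$, it can be generated without knowing $s$. For such a tag, take a parity example $(a,\chi)$ with $a=(a_1,\dots,a_r)\in\mathbb F^r$. Draw uniform $u_l\in U\setminus\{0\}$ and $t_l\in U$, and put $\sigma_l=a_l/u_l$. Draw the remaining letters uniformly, and give the tag the sign

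$$\pi\,\chi\prod_{l=1}^r(-1)^{\langle u_l,t_l\rangle}.$$

The letters are uniform and independent of the $u_l$. For genuine examples, the mean of this sign given the letters is

$$\frac\pi2\prod_{l=1}^rE_{u_l}(-1)^{\langle u_l\sigma_l,s_l\rangle+\langle u_l,t_l\rangle}.$$

A factor equals $1$ at a hit. Otherwise it is the average of a nontrivial character over $U\setminus\{0\}$, which is $-1/k$. So genuine examples produce $D$, and examples with uniform signs produce $D_1$. ∎

### 5.2 Error and Running Time

**Theorem 12.** *Under the noisy parity assumption, the following hold for all constants $c\ge1$ and $0<c'<1$.*

(a) *A learner running in time $\exp(\log^cS)$ has factor $\Omega\big(1/(\mu\log^{9c}S)\big)$ on an infinite family of instances.*

(b) *A learner with factor at most $(\log^cS)/\mu$ cannot run in time $S^{(\log S)^{1-c'}}$. In particular, it cannot run in polynomial time.*

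*In both parts the hard instances have $L=\mathrm{polylog}(S)$ and $1/\mu=S^{\Theta(1)}$.*

*Proof.* By (11), a learner reaches error $1/100$ on the sources above whenever its factor is at most

$$\frac{2^m}{4800\,r^3\mu}. \tag{12}$$

For (a), take $h=m=1$ and $\theta=2^{-\lceil r^{1/(3c)}\rceil}$. Then $\log S=\Theta(r^{1/(3c)})$. The learner takes time $\exp(O(r^{1/3}))$, and the parity dimension is $r$. By Lemma 11 and the assumption, its factor exceeds (12) for all large $r$. Finally, $r^3=\Theta(\log^{9c}S)$.

For (b), take $m=\lceil(c+4)\log r\rceil$, $h=rm$ and $\theta=2^{-rm}$. Then $\log S=\Theta(r\log r)$. The quantity (12) is at least $r^{c+1}/(4800\mu)$, which exceeds $(\log^cS)/\mu$ for large $r$. The parity dimension is $\ell=r^2m$. Lemma 11 would give a distinguisher running in time $\exp(O((r\log r)^{2-c'}))$. For large $r$ this is at most $2^{\ell^{1-c'/4}}$, contrary to the assumption. ∎

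On the instances of part (b), Theorem 9 gives factor $O(\log^3S)/\mu$ in time $S^{O(\log S\log\log S)}$.

## 6 Conclusions

Distinguishability was introduced to bound the resources needed to learn an exact PDFA. We have shown that it also determines how far the source may be from a PDFA. Under the noisy parity assumption, the best factor achievable in quasi-polynomial time is $1/\mu$ up to logarithms, and reaching it requires superpolynomial time.

The algorithm is not meant to be practical, and several questions remain. Its sample size is quasi-polynomial, its hypothesis may have more states than $A$, and its guarantee is in variation distance rather than KL divergence. Theorem 12 also leaves open whether polynomial time suffices for a factor such as $\mu^{-2}\,\mathrm{polylog}(S)$.

## References

[1] B. Balle, J. Castro, and R. Gavaldà. Learning probabilistic automata: a study in state distinguishability. *Theoretical Computer Science*, 473:46–60, 2013.

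[2] K. Bangachev, G. Bresler, S. Tiegel, and V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512, 2024.

[3] R. Baumgartner and S. Verwer. PAC learning PDFA from data streams. arXiv:2604.02244, 2026.

[4] E. Blais, R. O'Donnell, and K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning*, 80, 2010.

[5] A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 50(4), 2003.

[6] R. S. Boyer and J S. Moore. MJRTY: a fast majority vote algorithm. In *Automated Reasoning: Essays in Honor of Woody Bledsoe*, 1991.

[7] D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque*, 157–158, 1988.

[8] J. Castro and R. Gavaldà. Towards feasible PAC-learning of probabilistic deterministic finite automata. In *ICGI*, 2008.

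[9] G. Chandrasekaran, J. Gaitonde, A. Moitra, and A. Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109, 2026.

[10] Y. Cheng, I. Diakonikolas, D. Kane, and A. Stewart. Robust learning of fixed-structure Bayesian networks. In *NeurIPS*, 2018.

[11] A. Clark and F. Thollard. PAC-learnability of probabilistic deterministic finite state automata. *Journal of Machine Learning Research*, 5:473–497, 2004.

[12] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[13] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. In *FOCS*, 2016.

[14] W. Feng, X. Yang, Y. Yu, and Y. Zhang. Learning $\mathsf{AC}^0$ under locally sampleable graphical models. arXiv:2607.08303, 2026.

[15] A. M. Garsia. *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.

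[16] S. Goel, A. Shetty, K. Stavropoulos, and A. Vasilyan. Tolerant algorithms for learning with arbitrary covariate shift. In *NeurIPS*, 2024.

[17] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. In *ICML*, 2018.

[18] G. E. Henter and W. B. Kleijn. Picking up the pieces: causal states in noisy data, and how to recover them. *Pattern Recognition Letters*, 34:587–594, 2013.

[19] A. T. Kalai, A. R. Klivans, Y. Mansour, and R. A. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 37(6), 2008.

[20] M. J. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. E. Schapire, and L. Sellie. On the learnability of discrete distributions. In *STOC*, pages 273–282, 1994.

[21] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[22] N. Palmer and P. W. Goldberg. PAC-learnability of probabilistic deterministic finite state automata in terms of variation distance. In *ALT*, pages 157–170, 2005.

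[23] D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, and D. J. Foster. Computational-statistical tradeoffs at the next-token prediction barrier: autoregressive and imitation learning under misspecification. In *COLT*, 2025.

[24] D. Ron, Y. Singer, and N. Tishby. On the learnability and usage of acyclic probabilistic finite automata. *J. Comput. Syst. Sci.*, 56(2):133–152, 1998.
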